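# Generic Identifiability of Well-Connected Linear Brain Networks from About $\sqrt n$ Regions under Unknown Hemodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when resting-state recordings of $m$ regions determine the state matrix (effective connectivity) of a stable linear network of $n$ regions. The hemodynamic responses, and the spectra of the mutually uncorrelated neuronal fluctuations and measurement noises, are unknown, region-specific and nonparametric. We assume generic weights, generic fluctuation spectra, and a graph of vertex connectivity at least about $2\sqrt n$. We prove that the cross-spectrum at finitely many generic frequencies determines the whole matrix if and only if $n<(m-1)(m-2)$ and every hidden region projects to a recorded one. Uniqueness holds among networks with at most $n$ regions, up to rescaling the states and relabeling the hidden regions. The positive result also covers power-law spectra on a band, for almost all regional exponents. In that case, Gaussian signals obeying a coherence condition may in addition pass through unknown invertible, time-invariant nonlinear hemodynamics.

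## I. Introduction

Functional Connectivity (FC) records which brain regions fluctuate together, whereas Effective Connectivity (EC) describes how they act on each other. In a linear Dynamic Causal Model (DCM), the EC is the state matrix $A$ and the FC is represented by the steady-state covariance $\Sigma$. Casti et al. [1] showed that, for white driving noise, the matrices $A$ with a given $\Sigma$ are parametrized by a skew-symmetric matrix $S$. They also showed that $S$ moves spectral energy across frequencies, and they pointed to the extraction of the information in the EC beyond the FC as an open problem.

Their analysis suggests looking for this information in the cross-spectrum, which is what spectral DCM fits to functional magnetic resonance imaging data [2]. Three obstacles stand in the way. The fluctuations driving each region are colored, and it is unclear how to model them [2], [3]. Each region is seen through its own hemodynamic response, which can mask the true direction of influence [4]. Finally, some regions are not recorded at all.

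In practice, the first two are handled by parametric forms and priors, so it is hard to tell whether an estimated network reflects the data or these choices. Here we drop the parametric forms and determine how many regions must be recorded.

**Contribution.** Let $r\approx\sqrt n$ be the least positive integer with $(r-1)(r-2)>n$. We consider generic weights on a $2r$-connected graph, for instance the complete graph with $n\ge10$, and generic fluctuation spectra. We show the following.

1. If at least $r$ regions are recorded and every hidden region projects to one of them, then $n^2+1$ generic frequencies determine the entire EC, up to rescaling and relabeling. This includes the connections among hidden regions. Competing models may have any graph on at most $n$ regions, any responses and any spectra.
2. If fewer than $r$ regions are recorded and measurement noise is present, every nearby matrix fits the data exactly at any finite generic set of frequencies. The projection condition is also necessary.
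3. For Gaussian signals obeying a coherence condition, unknown invertible nonlinear hemodynamics create no more ambiguity than unknown linear ones.

Under these assumptions, $12$ regions determine a network of $100$, and $11$ do not.

**Related work.** Granger causality is preserved by minimum-phase filters [5], but biophysical responses have this property only for some parameter values [6]. Identifiability of a DCM with a known canonical response is studied in [7]. Networks can be identified from intrinsic noise when their nodes are measured directly [8], and from some of their nodes when the excitations are known [9]. Identification from $\Sigma$ on a known graph is treated in [10] and, for selected effects with hidden variables, in [11].

Closest in spirit is blind source separation, where differences between source spectra identify a constant mixing matrix [12], even with of order $m^2$ sources [13]. There, all spectral matrices lie in one linear space. Unknown frequency-dependent sensor gains destroy this structure, and our main task is to recover it. We are not aware of a published identifiability result that allows hidden regions together with nonparametric responses and fluctuation spectra.

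The proofs borrow closure quantities from interferometry [14], a degree count in the style of the Noether–Fano method [15], the use of coprimality in blind channel identification [16], and the dimension argument of [17].

**Notation.** We write $\imath$ for the imaginary unit and $e_p$ for the $p$-th coordinate vector. A property holds *generically* if it holds outside the zero set of some nonzero polynomial. A set is *Zariski dense* if it lies in no such zero set, and a rational map is *dominant* if its image is Zariski dense. For an array $\mu$ of nonnegative integers, $|\mu|$ is the sum of its entries.

## II. Preliminaries

Consider the model

$$\dot x=Ax+w,\qquad y_i=h_i*x_i+v_i,\quad i=1,\dots,m, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz stable and $1\le m\le n$. Regions $1,\dots,m$ are *recorded* and the others are *hidden*. The processes $w_p$ and $v_i$ are centered, stationary and mutually uncorrelated, with spectral densities $\lambda_p(\omega)>0$ and $\nu_i(\omega)\ge0$. Let $\hat h_i(\omega)$ be the frequency response of $h_i$, and set

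$$R(s)=(sI-A)^{-1},\qquad \chi(s)=\det(sI-A),\qquad N(s)=\chi(s)R(s).$$

The cross-spectrum of $y$ is

$$\Psi_{ij}(\omega)=\hat h_i(\omega)\overline{\hat h_j(\omega)}\,\Phi_{ij}(\omega,\lambda(\omega))+\delta_{ij}\nu_i(\omega), \tag{2}$$

where

$$\Phi_{ij}(\omega,\lambda)=\sum_{p=1}^n\lambda_pR_{ip}(\imath\omega)R_{jp}(-\imath\omega). \tag{3}$$

The data are the values of $\Psi$ on a set $\Omega\subseteq(0,\infty)$ on which no $\hat h_i$ vanishes.

A *competitor* is a Hurwitz stable matrix $A'$ of size $n'$, $m\le n'\le n$, together with arbitrary functions $\hat h_i'$, $\lambda_p'\ge0$, $\nu_i'\ge0$ that reproduce the data through (2). Primed symbols refer to the competitor. Rescaling the states or relabeling the hidden regions always gives a competitor. We therefore write $A'\sim A$ if $A'=B^{-1}AB$, where $B$ is an invertible diagonal matrix times a permutation matrix that fixes $1,\dots,m$.

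We call $A$ *identifiable* if every competitor satisfies $A'\sim A$. This determines the directed graph, the diagonal entries and the product of the weights around every cycle, up to the labels of the hidden regions.

A matrix $A$ is *supported* on a directed graph $\mathcal G$ if $A_{ip}=0$ whenever $i\ne p$ and $p\to i$ is not an arc. Its diagonal is free. The graph is *$k$-connected* if $n\ge k$ and it remains strongly connected after deleting any set of fewer than $k$ vertices.

Finally, the spectra $\lambda_p$ are *diverse* on an interval if they are continuous there and no nonzero polynomial vanishes identically on $(\omega,\lambda_1(\omega),\dots,\lambda_n(\omega))$.

**Example 1 (Scale-free fluctuations).** Let $\lambda_p(\omega)=c_p\omega^{-\beta_p}$ with $c_p>0$, the form used in [2]. For almost all exponents, $1,\beta_1,\dots,\beta_n$ are linearly independent over $\mathbb Q$. Distinct monomials then give distinct powers of $\omega$, so the spectra are diverse on every interval.

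Some diversity is needed. If two hidden regions have equal spectra, rotating their two coordinates leaves the data unchanged. In particular, our results do not cover the white fluctuations of [1]. △

## III. Separating fluctuations from hemodynamics

We first fix a frequency. The diagonal of $\Psi$ is corrupted by noise, and the other entries carry unknown gains. Some combinations of entries are free of both.

**Example 2 (Four recorded regions).** By (2), the ratio $\Psi_{12}\Psi_{34}/(\Psi_{14}\Psi_{32})$ depends on neither $\hat h$ nor $\nu$. By (3), it generically tends to $1$ when one of the $\lambda_p$ dominates the others. This common limit is the starting point of the proof below. △

For $r\ge4$, let $\mathcal Z$ be the space of complex arrays $(z_{ij})$ indexed by $1\le i,j\le r$, $i\ne j$. Products and quotients of arrays are taken entrywise. The gains act through the group $\mathbb T$, whose tangent space at the identity is $\mathfrak t$:

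$$\mathbb T=\{(a_ib_j):a_i,b_j\in\mathbb C\setminus\{0\}\},\qquad \mathfrak t=\{(a_i+b_j):a_i,b_j\in\mathbb C\}.$$

If two rows of $(a_i+b_j)$ vanish, then $b$ is constant, and so is every row. It follows that $\dim\mathfrak t=2r-1$ and that

$$\text{a nonzero element of }\mathfrak t\text{ has at least }r-1\text{ nonzero entries.} \tag{4}$$

The arrays without zero entries, taken modulo $\mathbb T$, form an algebraic torus $\mathcal Q$ of dimension

$$D=r(r-1)-(2r-1)=(r-1)(r-2)-1.$$

Ratios as in Example 2 are functions on $\mathcal Q$. Given $z_1,\dots,z_n\in\mathbb T$, we put $\ell(\lambda)=\sum_p\lambda_pz_p$ for $\lambda\in\mathbb C^n$, and we denote by $L$ the range of $\ell$.

**Theorem 1 (Rigidity at a single frequency).** *Let $2\le n\le D$ and let $z_1,\dots,z_n\in\mathbb T$ be generic.*

1. *For generic $\lambda$, the relation $\ell(\lambda')\in\mathbb T\ell(\lambda)$ implies that $\lambda'$ is a multiple of $\lambda$.*
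2. *Let $n'\le n$, let $z_1',\dots,z_{n'}'$ be arbitrary points of the closure $\overline{\mathbb T}$, and put $\ell'(\lambda')=\sum_q\lambda_q'z_q'$. Suppose that $\mathbb T\ell(\lambda)$ meets the range of $\ell'$ for a Zariski dense set of $\lambda$. Then $n'=n$, and there are $\theta\in\mathbb T$ and a permutation $\pi$ such that each $z'_{\pi(p)}$ is a nonzero multiple of $\theta z_p$.*

*Proof.* We use three generic properties.

- **(P1)** Any $n$ of the linear forms $\ell_{ij}$ are linearly independent.
- **(P2)** $L\cap\overline{\mathbb T}$ is the union of the lines $\mathbb Cz_p$.
- **(P3)** For $p\ne q$, the $n$ arrays $z_k/z_p$ ($k\ne p$) and $z_p/z_q$ are linearly independent modulo $\mathfrak t$.

The monomials $a_ib_j$ are linearly independent functions. This gives (P1) and shows that $\mathbb T$ spans $\mathcal Z$.

Property (P2) follows from the trisecant lemma [18]: if an irreducible complex projective variety has codimension $D$ and lies in no hyperplane, then the span of $n\le D$ general points of it contains no other point of it.

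For (P3), put $\theta=z_q/z_p=(a_ib_j)$. For distinct $i,k,j,l$, the functional $z\mapsto z_{ij}+z_{kl}-z_{il}-z_{kj}$ vanishes on $\mathfrak t$. Its values at $\theta$ and $\theta^{-1}$ are

$$(a_i-a_k)(b_j-b_l)\qquad\text{and}\qquad\frac{(a_i-a_k)(b_j-b_l)}{a_ia_kb_jb_l}.$$

Generically their ratio depends on the indices, so $\theta$ and $\theta^{-1}$ are independent modulo $\mathfrak t$. Since $\mathbb T$ spans $\mathcal Z$ and $n\le D$, the other $n-2$ arrays can be chosen one at a time so as to preserve independence.

*Point 1).* Let $\phi$ send $[\lambda]\in\mathbb P^{n-1}$ to the class of $\ell(\lambda)$ in $\mathcal Q$. It is defined where no $\ell_{ij}$ vanishes, and $\phi([e_p])=1$ for every $p$.

Suppose that $\phi([\lambda^k])\to1$. Then $\ell(\lambda^k)=\theta_k\varepsilon_k$, where $\theta_k\in\mathbb T$ and all entries of $\varepsilon_k$ tend to $1$. Every limit direction of $\ell(\lambda^k)$ thus lies in $\overline{\mathbb T}$. By (P2), the sequence $[\lambda^k]$ accumulates only at the points $[e_p]$. So the fibers of $\phi$ over points near $1$ lie in small neighborhoods of the $[e_p]$.

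In logarithmic coordinates on $\mathcal Q$, the differential of $\phi$ at $[e_p]$ has range $\operatorname{span}\{z_k/z_p:k\ne p\}$ modulo $\mathfrak t$. By (P3), these $n$ spaces have dimension $n-1$ and are pairwise distinct. Hence $\phi$ embeds neighborhoods of the $[e_p]$ as $n$ distinct smooth germs of equal dimension.

The first germ meets the others in proper analytic subsets. Therefore a nonempty Euclidean open set near $[e_1]$ consists of points that are alone in their fiber. The set of all such points is constructible, so it contains a nonempty Zariski open set. This proves 1). It also shows that $\phi$ is birational onto the closure $X$ of its image, and that $\dim X=n-1$.

*Point 2).* By hypothesis, no form $\ell'_{ij}$ is zero. Define $\phi'$ from $\ell'$ as above. The closure of its image is irreducible, has dimension at most $n'-1$, and contains $X$. So it equals $X$, and $n'=n$.

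Thus $\phi^{-1}\circ\phi'$ is a dominant rational self-map of $\mathbb P^{n-1}$. Write it as $F=(F_1,\dots,F_n)$, where the $F_p$ are homogeneous polynomials of degree $d\ge1$ without common factor. The Jacobian determinant $J$ of $F$ is nonzero and has degree $n(d-1)$. The nonzero polynomials $f_{ij}=\ell_{ij}(F)$ satisfy

$$(f_{ij}/\ell'_{ij})\in\mathbb T\quad\text{at generic points.} \tag{5}$$

We show that these ratios are constant. For an irreducible polynomial $P$, let $\mu_{ij}$, $\mu'_{ij}$ and $o$ be its multiplicities in $f_{ij}$, $\ell'_{ij}$ and $J$. By (5), the ratios obey every monomial relation that holds on $\mathbb T$. Taking multiplicities in these relations gives $\mu-\mu'\in\mathfrak t$.

By (P1), $\mu$ has fewer than $n$ nonzero entries, since otherwise $P$ would divide every $F_p$. Choose $n$ positions that include them. By (P1) again, $J$ is a nonzero constant times the Jacobian determinant of the corresponding $f_{ij}$. If $f_{ij}=P^{\mu_{ij}}u_{ij}$, then

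$$\mathrm df_{ij}=P^{\mu_{ij}}\Big(\mathrm du_{ij}+\mu_{ij}u_{ij}\frac{\mathrm dP}{P}\Big).$$

In a wedge product the form $\mathrm dP/P$ occurs at most once. Hence

$$o\ge|\mu|-1. \tag{6}$$

Put $\kappa=n/(r(r-1))\in(0,1)$ and $\Delta_P=o-\kappa(|\mu|-|\mu'|)$. Summing over all irreducible $P$, taken up to scalars, yields

$$\sum_P\Delta_P\deg P=n(d-1)-\kappa\,r(r-1)(d-1)=0. \tag{7}$$

There are three cases.

- If $\mu=0$, then $\Delta_P\ge\kappa|\mu'|\ge0$, and $\Delta_P=0$ forces $\mu'=0$.
- If $\mu\ne0$ and $\mu'\ne0$, then (6) gives
$$\Delta_P\ge(1-\kappa)(|\mu|-1)+\kappa(|\mu'|-1)\ge0.$$
Here $\Delta_P=0$ forces $|\mu|=|\mu'|=1$, and then $\mu=\mu'$ by (4).
- If $\mu\ne0$ and $\mu'=0$, then $|\mu|\ge r-1$ by (4). Using (6) and $n\le D$,
$$\Delta_P\ge(1-\kappa)(r-1)-1=\frac{r(r-2)-n}{r}>0.$$

By (7), every $\Delta_P$ vanishes, so $\mu=\mu'$ for every $P$. The ratios in (5) are therefore constant. This means that $F$ is linear and invertible, and that $\ell'=\theta\cdot(\ell\circ F)$ for a fixed $\theta\in\mathbb T$. The arrays $\theta^{-1}z'_q$ then form a basis of $L$ contained in $\overline{\mathbb T}$, and (P2) completes the proof. ∎

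In the hypothesis of point 2), the gains may depend on $\lambda$ in any way. The conclusion is that one fixed set of gains already accounts for the difference between the two models.

## IV. Role of the graph in the frequency response of (1)

In (3), the arrays $z_p$ are built from $R(s)$ and $R(-s)$, which come from the same, possibly sparse, matrix. The next result shows that they are nevertheless generic. We write $R_{\mathcal I}$ for the rows of $R$ indexed by $\mathcal I$.

**Theorem 2 (Generic responses of well-connected networks).** *Let $r\ge4$ and let $A$ range over the matrices supported on a $2r$-connected graph.*

1. *For every set $\mathcal I$ of $r$ regions, the map $(A,s)\mapsto(R_{\mathcal I}(s),R_{\mathcal I}(-s))\in\mathbb C^{r\times n}\times\mathbb C^{r\times n}$ is dominant.*
2. *For generic $A$, the minors of $sI-A$ of orders $n$, $n-1$ and $n-2$ are nonzero and pairwise coprime polynomials in $s$.*

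*Proof.* Put $U=R_{\mathcal I}(s)$ and $V=R_{\mathcal I}(-s)$. The differential in $A$ is

$$\delta A\mapsto\big(U\,\delta A\,R(s),\;V\,\delta A\,R(-s)\big).$$

By connectivity, each row and each column of $A$ has at least $2r$ free entries. So the differential is onto if every set $\mathcal X$ of $2r$ columns of $\binom UV$ is linearly independent. For each $\mathcal X$ this is a Zariski open condition, and it suffices to exhibit one example.

Each $i\in\mathcal I$ receives arcs from at least $r$ vertices outside $\mathcal I$. We can thus choose distinct vertices $i^-\notin\mathcal I$ with $i^-\to i$. By Menger's theorem, there are $2r$ vertex-disjoint paths, possibly trivial, from $\mathcal X$ onto $\{i,i^-:i\in\mathcal I\}$. Give weight $1$ to their arcs and to the arcs $i^-\to i$, give weight $0$ to all other arcs, and take distinct negative diagonal entries.

Each $i\in\mathcal I$ is now reached from exactly two vertices $p,q\in\mathcal X$, and these pairs partition $\mathcal X$. Up to sign, the minor in question is the product over $i$ of

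$$R_{ip}(s)R_{iq}(-s)-R_{iq}(s)R_{ip}(-s).$$

The ratio $R_{ip}/R_{iq}$ is nonconstant, and all its finite zeros and poles are negative. It is therefore not an even function, and no factor vanishes identically. This proves 1).

For 2), let $M=sI-A$. A zero block of size $a\times b$ in the pattern of $M$ has disjoint row and column sets, and deleting all other vertices destroys strong connectivity. Hence $a+b\le n-2r<n-2$. So a square submatrix of order $k\ge n-2$ has no zero block with $a+b=k$, that is, it is fully indecomposable.

By a theorem of Frobenius [19, Sec. 9.2], a fully indecomposable matrix whose nonzero entries are independent variables has an irreducible determinant. Different submatrices have nonproportional determinants, since each monomial reveals the rows and columns used. As $\mathbb R[s,M]=\mathbb R[s,A]$, Gauss's lemma shows that these minors are pairwise coprime in $\mathbb R(A)[s]$. The corresponding Bézout identities remain valid at generic $A$. ∎

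## V. The number of recorded regions and the identifiability of (1)

At each frequency, $m\ge3$ recorded regions provide $(m-1)(m-2)-1$ real quantities that are free of gains and noise. The unknown ratios of the $\lambda_p$ can absorb $n-1$ of them. Our main result shows that a single quantity left over is enough to determine the network globally.

**Theorem 3 (Exact threshold for identifiability).** *Let $r$ be the least positive integer with $(r-1)(r-2)>n$, and let $\mathcal G$ be $2r$-connected. The following hold for generic Hurwitz stable $A$ supported on $\mathcal G$.*

1. *Suppose that $m\ge r$ and that every hidden region has an arc to a recorded one. Then $A$ is identifiable, whatever the nonvanishing responses $\hat h_i$ and the noise spectra $\nu_i$, in each of these cases:*
   - *(a) $\Omega$ is, up to a null set, an interval on which the spectra $\lambda_p$ are diverse;*
   - *(b) $\Omega=\{\omega_1,\dots,\omega_K\}$ with $K>n^2$, and $(\omega_k,\lambda(\omega_k))_{k\le K}$ is generic.*
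2. *Suppose that $m<r$. Let $\Omega=\{\omega_1,\dots,\omega_K\}$ for any $K$, with $(\omega_k,\lambda(\omega_k))_{k\le K}$ generic and all $\nu_i(\omega_k)>0$. Then every matrix sufficiently close to $A$ is the matrix of a competitor.*
3. *If some hidden region has no arc to a recorded one, then $A$ is not identifiable for any $\Omega$.*

*Proof.* For a set $\mathcal I$ of $r$ regions, put

$$z_p(s)=\big(R_{ip}(s)R_{jp}(-s)\big)_{i\ne j\in\mathcal I}.$$

By Theorem 2, we may assume that for every $\mathcal I$ these arrays satisfy Theorem 1 for all but finitely many $s$. We may also assume that point 2) of Theorem 2 holds and that all arcs have nonzero weights. Since $N_{11}$ and $\chi$ are coprime, the pair $(A,e_1^\top)$ is observable. Equivalently,

$$\text{the entries of }e_1^\top R(s)\text{ are linearly independent functions.} \tag{8}$$

*Point 1).* For a Hurwitz stable $A'$ of size $n'\le n$, let $\mathcal C(A')$ be the set of $(\omega,\lambda)\in(0,\infty)^{n+1}$ for which there are $\lambda'\ge0$ and $g\in\mathbb C^m$ with

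$$\Phi_{ij}(\omega,\lambda)=g_i\overline{g_j}\,\Phi'_{ij}(\omega,\lambda')\qquad(i\ne j). \tag{9}$$

This set is semialgebraic. If $A'$ belongs to a competitor, then $(\omega,\lambda(\omega))\in\mathcal C(A')$ for all $\omega\in\Omega$, with $g_i=\hat h_i'/\hat h_i$. We claim that

$$\mathcal C(A')\text{ has an interior point}\quad\Longrightarrow\quad A'\sim A. \tag{10}$$

*Step 1: a rank-one relation.* Assume that there is an interior point, and fix a set $\mathcal I\ni1$ of $r$ recorded regions. For $\omega$ in an interval, (9) is solvable on an open set of real $\lambda$. Such a set is Zariski dense, and for generic $\lambda$ in it the $g_i$, $i\in\mathcal I$, are nonzero.

Theorem 1 then gives $n'=n$. For all but finitely many of these $\omega$, it also gives a permutation $\pi$ and nonzero numbers $a_i,b_j,\sigma_p$ such that, at $s=\imath\omega$,

$$R'_{i\pi(p)}(s)\,R'_{j\pi(p)}(-s)=\sigma_pa_ib_j\,R_{ip}(s)\,R_{jp}(-s)\qquad(i\ne j\in\mathcal I).$$

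Comparing two values of $i$ at a third index $j$ shows that $R'_{i\pi(p)}/(a_iR_{ip})$ does not depend on $i$. One permutation $\pi$ occurs for infinitely many $\omega$. For this $\pi$, the matrix of nonzero rational functions

$$c_{ip}(s)=\frac{N'_{i\pi(p)}(s)}{N_{ip}(s)},\qquad i\in\mathcal I,\quad 1\le p\le n,$$

has rank one.

*Step 2: the block $\mathcal I\times\mathcal I$ is constant.* Because the rank is one, the product $f=\prod_{i\in\mathcal I}c_{i\tau(i)}$ is the same for all permutations $\tau$ of $\mathcal I$. The $N_{ip}$ are pairwise coprime, so at any $s_0\in\mathbb C$ at most one entry $c_{ip}$ has a pole. Choosing $\tau$ to avoid that entry shows that $f$ has no poles. Choosing the identity, and using $\deg N_{ii}=n-1\ge\deg N'_{i\pi(i)}$, shows that $f$ is bounded at infinity. So $f$ is a nonzero constant.

Every other entry of the block lies on a permutation that avoids the possible pole. It is therefore finite and nonzero at $s_0$, and the same then follows for the remaining entry. Having no zeros or poles, all entries of the block are constant.

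In particular $\deg N'_{i\pi(i)}=n-1$. Off-diagonal entries of $N'$ have degree at most $n-2$, so $\pi(i)=i$ for $i\in\mathcal I$. With $\gamma_p=c_{1p}$, we obtain nonzero constants $\alpha_i$, where $\alpha_1=1$, such that

$$N'_{i\pi(p)}=\alpha_i\,\gamma_p(s)\,N_{ip},\qquad i\in\mathcal I,\quad 1\le p\le n. \tag{11}$$

By coprimality, each $\gamma_p$ is a polynomial. It is constant if $p\in\mathcal I$. It is also constant if $p\notin\mathcal I$ has an arc to some $i\in\mathcal I$, since then $\deg N_{ip}=n-2$ and $\pi(p)\ne i$.

*Step 3: recovery of $A$.* By Jacobi's identity, each $2\times2$ minor of $N$ is $\pm\chi$ times a minor of $sI-A$ of order $n-2$. Likewise, $\chi'$ divides each $2\times2$ minor of $N'$. Apply this to two different minors of the block $\mathcal I\times\mathcal I$. By (11) and coprimality, $\chi'$ divides $\chi$, and so $\chi'=\chi$.

The first row of (11) now reads $R'_{1\pi(p)}=\gamma_pR_{1p}$. The right side differs from $e_1^\top R(s)\gamma_p(A)e_p$ by a polynomial, which must vanish because the left side is strictly proper. Hence

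$$e_1^\top R'(s)=e_1^\top R(s)B,\qquad\text{where}\quad Be_{\pi(p)}=\gamma_p(A)e_p. \tag{12}$$

By (8), the matrix $B$ does not depend on $\mathcal I$. Given a region $p$, choose $\mathcal I$ to contain $p$ if $p$ is recorded, and a recorded target of $p$ otherwise. Then $\gamma_p$ is constant, so some column of $B$ is a nonzero multiple of $e_p$. For recorded $p$, it is column $p$.

Thus $B$ is an invertible diagonal matrix times a permutation fixing $1,\dots,m$. Expanding (12) at infinity gives $e_1^\top A'^k=e_1^\top A^kB$, whence $e_1^\top A^k(BA'-AB)=0$ for all $k\ge0$. Observability yields $A'=B^{-1}AB$, which proves (10).

*Step 4: the two data sets.* We use standard facts on the dimension of semialgebraic sets [20, Ch. 2]. If $A'\not\sim A$, then by (10) the set $\mathcal C(A')$ has dimension at most $n$, and so it lies in the zero set of a nonzero polynomial. In case (a), such a competitor would contradict diversity.

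In case (b), consider the tuples $(A',\zeta_1,\dots,\zeta_K)$ with $A'\not\sim A$ and all $\zeta_k\in\mathcal C(A')$. They form a semialgebraic set of dimension at most $n^2+Kn<K(n+1)$. Its projection to $\mathbb R^{K(n+1)}$ thus lies in the zero set of a nonzero polynomial. This proves 1).

*Point 2).* Define $\mathcal Z$, $\mathbb T$, $\mathfrak t$ and $z_p(s)$ with the $m$ recorded regions in place of $\mathcal I$. Since $m<r$,

$$\dim(\mathcal Z/\mathfrak t)=\max\{0,(m-1)(m-2)-1\}\le n-1.$$

As $\mathbb T$ spans $\mathcal Z$, generic $z_1,\dots,z_n$ satisfy $L+z_1\mathfrak t=\mathcal Z$. Thus the open condition

$$L+\ell(\lambda)\,\mathfrak t=\mathcal Z \tag{13}$$

holds at $\lambda=e_1$, and hence for generic $\lambda$. By Theorem 2, applied to any $r$ regions that include the recorded ones, it holds for generic $(A,\omega,\lambda)$.

Consider the map $(\lambda',g)\mapsto(g_i\overline{g_j}\,\Phi_{ij}(\omega,\lambda'))_{i\ne j}$ into the real space of Hermitian arrays. At $\lambda'=\lambda$ and $g=(1,\dots,1)$, the range of its differential has complex span $L+\ell(\lambda)\mathfrak t$. By (13), the differential is onto.

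By the implicit function theorem, for every $A'$ near $A$ we can solve (9) at each $\omega_k$, with $\lambda'$ near $\lambda(\omega_k)$ and each $g_i$ near $1$. Put $\hat h_i'=g_i\hat h_i$. The small mismatch on the diagonal of (2) is absorbed by positive $\nu_i'$.

*Point 3).* Let the hidden region $p$ have no arc to a recorded one. For small $\varepsilon\ne0$, put

$$B_\varepsilon=I+\varepsilon Ae_pe_p^\top,\qquad A'=B_\varepsilon^{-1}AB_\varepsilon.$$

For recorded $i$ we have $e_i^\top B_\varepsilon=e_i^\top$, so $e_i^\top R'=e_i^\top RB_\varepsilon$. Since $RA=sR-I$, this gives $R'_{ip}=(1+\varepsilon s)R_{ip}$, and $R'_{iq}=R_{iq}$ for $q\ne p$. Dividing $\lambda_p$ by $1+\varepsilon^2\omega^2$ produces a competitor.

If $A'\sim A$ through a matrix $B$, then $e_1^\top R'$ is a constant multiple of $e_1^\top RB$. By (8), $B_\varepsilon$ is then a multiple of $B$. This is impossible, because column $p$ of $B_\varepsilon$ has at least two nonzero entries. ∎

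The transition is abrupt. In a fully connected network, one additional recorded region turns an open set of exact fits into a single equivalence class.

**Remark 1 (Recovery of hemodynamic lags, $\Sigma$ and $S$).** In the setting of point 1), change the coordinates of a competitor so that $A'=A$. At generic $(\omega,\lambda(\omega))$, point 1) of Theorem 1 gives $\lambda'=\rho\lambda$ for a scalar $\rho$. Then (9) gives $\rho g_i\overline{g_j}=1$ for all $i\ne j$, so all $g_i$ are equal. Up to the rescalings in $B$, the responses are thus determined up to one common filter. This separates vascular lags from neuronal ones.

Suppose that the power laws of Example 1 hold, with $0<\beta_p<1$, on $\Omega=(0,\infty)$. The argument then applies at all but finitely many frequencies. Knowing the gain $|\hat h_1|$ of one region fixes $\rho$. It therefore determines $\Sigma$ and $S=\frac12(A\Sigma-\Sigma A^\top)$ on all $n$ regions, up to the change of coordinates $B$.

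## VI. Nonlinear hemodynamics

We now let $y$ be Gaussian with finite variance, and suppose that only

$$\xi_i(t)=\mathcal H_i\big(y_i(t+\cdot)\big),\qquad i=1,\dots,m,$$

is observed. Here $\mathcal H_i$ is an unknown measurable functional of the whole trajectory, and $v_i$ plays the role of physiological noise. We call $\mathcal H_i$ *lossless* if $\xi_i$ and $y_i$ generate the same $\sigma$-field up to null sets. Strictly monotone saturations, delays and invertible filters are lossless, and so are their cascades. The inverse need not be causal or continuous.

**Theorem 4 (Lossless nonlinearities reduce to filters).** *Let $y$ and $y'$ be centered stationary Gaussian processes with spectral densities $\Psi$ and $\Psi'$, both observed through lossless functionals. Suppose that for each $i$ there are $j\ne i$ and $\rho<1$ with*

$$0<|\Psi_{ij}|^2\le\rho\,\Psi_{ii}\Psi_{jj}\quad\text{almost everywhere.} \tag{14}$$

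*If $\xi$ and $\xi'$ have the same law, then $\Psi'=G\Psi G^*$ almost everywhere, for some invertible diagonal $G(\omega)$.*

*Proof.* By losslessness and stationarity, $y_i'(t)$ is a fixed measurable functional of $\xi_i'(t+\cdot)$. Applying these functionals to $\xi$ produces a copy of $y'$. We may therefore assume that $y$ and $y'$ are jointly stationary, and that $y_i$ and $y_i'$ generate the same $\sigma$-field $\mathcal F_i$. Let $H_i$ and $H_i'$ be the closed linear spans of the variables $y_i(t)$ and $y_i'(t)$.

For $i,j$ as in (14), consider the positive contraction

$$Tf=\mathbb E\big[\mathbb E[f\mid\mathcal F_j]\mid\mathcal F_i\big]\qquad\text{on }L^2(\mathcal F_i).$$

In the spectral representation of $H_i$, it acts as multiplication by $|\Psi_{ij}|^2/(\Psi_{ii}\Psi_{jj})$. On the $k$-th Wiener chaos of $H_i$, it acts as the $k$-th tensor power of this operator [21, Ch. 4]. By (14), $T$ is injective and has norm at most $\rho^k$ on the $k$-th chaos. Hence its spectral projection $\Pi_\varepsilon$ onto $[\varepsilon,1]$ takes values in a finite sum of chaoses, and $\Pi_\varepsilon f\to f$ as $\varepsilon\to0$.

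Since $y'$ is Gaussian too, $T$ leaves $H_i'$ invariant, and so does $\Pi_\varepsilon$. For $f\in H_i'$, the variable $\Pi_\varepsilon f$ is thus a centered Gaussian that lies in a finite sum of chaoses of $H_i$. A variable $Z$ whose highest nonzero chaos has order $k\ge1$ satisfies $\mathbb P(|Z|>t)\ge\exp(-at^{2/k})$ for some $a>0$ and all large $t$ [21, Thm. 6.12]. Gaussian tails exclude $k\ge2$, so $\Pi_\varepsilon f\in H_i$. Letting $\varepsilon\to0$ gives $H_i'\subseteq H_i$.

An element of $H_i$ orthogonal to $H_i'$ is independent of $\mathcal F_i$, hence of itself, and so it is zero. Therefore $H_i'=H_i$. By stationarity, $y_i'$ is obtained from $y_i$ by a linear filter, and the equality of the two spaces makes its frequency response nonzero almost everywhere. ∎

If $y$ and $y'$ come from models of the form (1) with $n'\le n$, the factors $G_{ii}$ can be absorbed into $\hat h_i'$ and $\nu_i'$. The second model then becomes a competitor. So, for Gaussian signals satisfying (14), case (a) of Theorem 3 remains valid when the data are the law of $\xi$ and the lossless functionals are unknown.

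## VII. Concluding remarks

For generic weights on a $2r$-connected graph and generic fluctuation spectra, we found exactly which sets of recorded regions determine a linear network from finitely many frequencies. The required number of regions is about $\sqrt n$, and no parametric model of the hemodynamics or the noise is needed.

The results concern exact spectra and exact laws. They give no estimator or error bound, they do not address aliasing, and they compare the true network only with networks that are no larger. The connectivity assumption, which forces $n\ge10$, and the bound $K>n^2$ are sufficient conditions that we have not tried to optimize. The main question left open is how the conditioning of the problem depends on $m$ and on the differences between the regional spectra.
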